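\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Second-Order AoI Optimization for Active and Passive Users: A Shorter Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the minimization of moments of Age of Information (AoI) in a random access network. The network has $C$ clusters of $N$ active users, each driven by a two-state Markov process, and passive users that need a silent channel. The objective is the second-order approximation of the $z$-th moment of AoI, with weight $w$ on active users and $1-w$ on passive users. Fan, Zhong, Hou and Kam stated that, for $N>C+4$, it is optimal to become idle after every transmission and to transmit in at most a fraction $1/N$ of the slots. We give a short proof for $N\geq C+4$. It covers every $w$ when $z\leq 20$, and every $z$ when $w\geq (CN)^{-z}$. The proof writes each temporal variance as a finite sum of positive terms, from which the required comparisons follow in a few lines each. Some restriction on $(z,w)$ is unavoidable: we show that the original statement is false for $z=21$ and $w=0$.
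\end{abstract}

\section{Introduction}

Sensing and monitoring applications are only useful when the data they act on are recent. Age of information (AoI) \cite{kaul} measures this requirement by the time elapsed since the newest received update was generated.

AoI has been optimized under centralized scheduling \cite{kadota} and under random access with acknowledgments \cite{yavascan}, and its higher moments have been computed for queues \cite{moltafet}. Broadcast networks have neither a scheduler nor acknowledgments. For such networks, Fan, Zhong, Hou and Kam \cite{fan23} let each active user follow a two-state Markov process, and they include passive users who can observe the channel only when it is silent. Building on Guo \textit{et al.} \cite{guo}, they approximate each moment of AoI by a function of a mean and a temporal variance. This second-order model has since been applied to other protocols \cite{fan24,fanhou}, while Zhu \textit{et al.} \cite{zhu} analyze the mean AoI under general backoff rules.

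The main theorem of \cite{fan23} (Theorem~3 there) concerns $C$ clusters of $N>C+4$ active users. It says that the approximate objective is minimized by a strategy that never transmits twice in a row and uses at most a fraction $1/N$ of the slots. Its proof is long because the temporal variances are handled as infinite series with terms of both signs. Bounding the transmission rate takes several layers of cases, with separate numerical checks for each $N<13$. Optimizing the correlation requires locating the roots of two cubics. The journal version \cite{fan24} is organized around the same lemmas.

The goal of this paper is a simpler proof. We sum the covariances over eigenvalues instead of time lags, which turns each temporal variance into a finite sum of positive terms. Three short lemmas then move any strategy to one of the claimed form. They need no cubics and no case distinction on $N$, and they also cover $N=C+4$. The finite sum is an instance of the spectral formula for reversible Markov chains \cite{kv,neal}. From \cite{fan23} we keep two ideas, namely comparing strategies through the reciprocal mean and the normalized variance, and pairing odd with even terms. We do not rely on any of its lemmas.

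One correction is necessary. Lemma~1 of \cite{fan23} asserts that the approximate $z$-th moment always increases with these two quantities, but its proof does not account for negative Bernoulli numbers. Both that lemma and the main theorem fail for $z=21$, the latter when the weight $w$ of active users is zero. We prove the theorem whenever $z\leq 20$ or $w\geq(CN)^{-z}$. Every case left out thus has $z\geq 21$ and $w<10^{-14}$. As in \cite{fan23,fan24}, optimality refers to the second-order objective and not to the exact moments.

Section~\ref{sec:system} recalls the network, and Section~\ref{sec:model} derives the finite sum and defines the objective. Section~\ref{sec:opt} proves the theorem. Section~\ref{sec:counter} gives the counterexample, which the proof does not use, and Section~\ref{sec:conclusion} closes the paper.

\section{System Setting}
\label{sec:system}

We use the model of \cite{fan23}. Time is slotted, and $M:=CN$ active users form $C\geq1$ clusters of size $N$. An active user succeeds in a slot if it is the only transmitter in its cluster. A passive user succeeds if all $M$ active users are silent. The AoI of a user is reset to $1$ by a success and otherwise grows by $1$. Throughout, $N\geq C+4$, so $M\geq N\geq5$.

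The active users run independent stationary copies of a Markov process with states TX and Idle, and they transmit exactly in state TX. The process moves from Idle to TX with probability $r$, and from TX to Idle with probability $s$. Let
\[
\lambda:=\frac{r}{r+s},\quad \theta:=1-r-s,\quad x:=\frac rs=\frac{\lambda}{1-\lambda}.
\]
We exclude the non-ergodic choices $r=s=0$ and $r=s=1$, where the formulas of \cite{fan23} are undefined. Unless stated otherwise, $r,s>0$, and hence $|\theta|<1$.

We describe a strategy by the pair $(x,\theta)$. Since $\theta=1-s(1+x)$, we have $\theta\geq-x$, with equality exactly when $s=1$. For $x<1$, every $\theta\in[-x,1)$ is feasible. The condition $\lambda\leq\frac1N$ reads $x\leq x_0$, where
\[
x_0:=\frac1{N-1}\leq\frac14 .
\]

\section{The Second Order Model as a Finite Sum}
\label{sec:model}

Let $S(t)$ indicate that a given user succeeds in slot $t$. Its mean is $m:=E[S(0)]$, and its temporal variance is
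\[
v^2:=\lim_{T\to\infty}\frac1T\mathrm{Var}\sum_{t=1}^TS(t)=\sum_{k\in\mathbb Z}\mathrm{Cov}(S(0),S(k)).
\]
We work with $\mu:=1/m$ and $V:=v^2/m^2$. Subscripts $a$ and $p$ refer to active and passive users, and a formula without subscripts holds for both. Define
\[
h_a(y):=(1+y/x)(1+xy)^{N-1},\quad h_p(y):=(1+xy)^M,
\]
and write $h(y)=1+\sum_{j\geq1}c_jy^j$. For the two types of users, $c_j$ equals, respectively,
\begin{equation}
\binom{N-1}{j}x^j+\binom{N-1}{j-1}x^{j-2}
\quad\text{and}\quad \binom Mjx^j. \label{eq:c}
\end{equation}

\begin{theorem}\label{thm:sum}
Let $g(y):=\frac{1+y}{1-y}$. Then
\begin{equation}
\mu=h(1)=1+\sum_{j\geq1}c_j,\qquad V=\sum_{j\geq1}c_j\,g(\theta^j). \label{eq:sum}
\end{equation}
\end{theorem}
\begin{proof}
A user in TX is in TX $k$ slots later with probability $\lambda+(1-\lambda)\theta^k=\lambda(1+\theta^k/x)$. For Idle, the corresponding probability is $(1-\lambda)(1+x\theta^k)$. A success prescribes the states of $N$ (or $M$) independent users, so $E[S(0)S(k)]=m^2h(\theta^{|k|})$. Taking $k=0$ gives $\mu=h(1)$. Moreover, $V=\sum_{k\in\mathbb Z}(h(\theta^{|k|})-1)$ and $\sum_{k\in\mathbb Z}\theta^{j|k|}=g(\theta^j)$.
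\end{proof}

The function $g$ is positive and increasing on $(-1,1)$. For $x\leq x_0$, the term $j=1$ therefore gives
\begin{equation}
V_a\geq g(-x)/x,\qquad V_p\geq Mx\,g(-x). \label{eq:lower}
\end{equation}
Since $xg(-x)$ increases on $[0,\frac14]$ and $g(-\frac1{5M})\geq\frac{12}{13}$,
\begin{equation}
V_a>\tfrac16\ \text{ if } x\leq x_0,\qquad
V_p>\tfrac16\ \text{ if } \tfrac1{5M}\leq x\leq x_0. \label{eq:sixth}
\end{equation}

Next, we recall the objective of \cite{fan23}. The time $l$ between successes is modeled as inverse Gaussian with mean $1/m$ and shape $1/v^2$. The $z$-th moment of AoI is then $E[1^z+\dots+l^z]/E[l]$, with the sum expanded by Faulhaber's formula:
\[
G_z(\mu,V):=\frac1\mu\sum_{k=0}^z\frac{B_k}{k!}\,\frac{z!\,E[l^{z-k+1}]}{(z-k+1)!}.
\]
Here $B_k$ are the Bernoulli numbers with $B_1=\frac12$, given by $\beta(u):=u/(1-e^{-u})=\sum_kB_ku^k/k!$. For an integer $z\geq1$ and a weight $w\in[0,1]$, the objective is
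\[
F(r,s):=w\,G_z(\mu_a,V_a)+(1-w)\,G_z(\mu_p,V_p).
\]
A user who never succeeds has infinite cost, and a term of weight zero is dropped. Thus $F=\infty$ if $s=0$. If $r=0$, then for every $s>0$ we have $F=G_z(1,0)$ when $w=0$, and $F=\infty$ otherwise.

The inverse Gaussian law has moment generating function $E[e^{ul}]=e^{\mu\psi}$ \cite{folks}, where
\[
\psi:=\frac{1-\sqrt{1-2Vu}}{V}=u\sum_{n\geq0}K_n\Big(\frac{Vu}2\Big)^n
\]
and $K_n=\frac1{n+1}\binom{2n}n$ are the Catalan numbers. Hence each $G_z$ is a polynomial in $(\mu,V)$, and
\begin{equation}
\Gamma:=\sum_{z\geq0}G_z\frac{u^z}{z!}=\beta(u)\,\frac{e^{\mu\psi}-1}{\mu u}. \label{eq:gf}
\end{equation}

\section{AoI Optimization in the Second Order Model}
\label{sec:opt}

This section proves the following form of \cite[Theorem~3]{fan23}.

\begin{theorem}\label{thm:main}
Let $N\geq C+4$, and suppose that $z\leq20$ or $w\geq(CN)^{-z}$. Then $F(r,s)$ attains its minimum at $r=\frac{\lambda}{1-\lambda}$, $s=1$ for some $\lambda\in[0,\frac1N]$.
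\end{theorem}

We first determine when smaller values of $\mu$ and $V$ are better. Call a power series in $u$ \emph{nonnegative} if all its coefficients are.

\begin{lemma}\label{lem:G}
Let $\mu\geq1$ and $V\geq0$.

(a) If $V\geq\frac16$, then $\partial_\mu G_z>0$ and $\partial_VG_z>0$ for all $z\geq1$.

(b) If $z\leq20$, then $\partial_VG_z\geq0$.
\end{lemma}
\begin{proof}
Let $P:=\beta(u)\psi^2/u^2$. From \eqref{eq:gf} and $\psi=u+V\psi^2/2$,
\begin{equation}
\begin{aligned}
\partial_\mu\Gamma&=uP\sum_{n\geq0}\frac{(n+1)(\mu\psi)^n}{(n+2)!},\\
\partial_V\Gamma&=uP\,\frac{e^{\mu\psi}}{2\sqrt{1-2Vu}}.
\end{aligned}\label{eq:dG}
\end{equation}

(a) The factors after $uP$ have positive coefficients, and $P(0)=1$. So it suffices to show that $P$ is nonnegative. In $\psi^2/u^2=\sum_nK_{n+1}(Vu/2)^n$, each coefficient is at least $V$ times the preceding one. The negative coefficients of $\beta$ occur at $k=4,8,\dots$. By Euler's formula $|B_k|/k!=2\zeta(k)/(2\pi)^k$ for even $k\geq2$, each has size at most $1/(4\pi^2)<V^2$ times the positive coefficient at $k-2$. In every coefficient of $P$, the contribution of $B_{k-2}$ thus outweighs that of $B_k$.

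(b) The series $\mu\psi-u$ is nonnegative. Hence $\partial_V\Gamma$ is the product of $u$, a nonnegative series, and
\begin{equation}
e^u\beta(u)=\beta(u)+ue^u=\sum_{k\geq0}(B_k+k)\frac{u^k}{k!}. \label{eq:shift}
\end{equation}
Only $k\leq19$ contributes to the coefficient of $u^z$. In this range $B_k+k>0$, since the only negative values are $B_4=B_8=-\frac1{30}$, $B_{12}=-\frac{691}{2730}$ and $B_{16}=-\frac{3617}{510}$.
\end{proof}

The next three lemmas are the core of the proof. The first lowers the transmission rate at a fixed $\theta$.

\begin{lemma}\label{lem:x}
For fixed $\theta\in(-1,0]$, the quantities $\mu_a$, $V_a$, $\mu_p$ and $V_p$ are nondecreasing in $x$ for $x\geq x_0$.
\end{lemma}
\begin{proof}
This is clear for $\mu_p=(1+x)^M$. The logarithmic derivative of $\mu_a=(1+x)^N/x$ is $\frac{(N-1)x-1}{x(1+x)}\geq0$. By \eqref{eq:sum},
\[
V=g(\theta)(\mu-1)+\sum_{j\geq2}\big(g(\theta^j)-g(\theta)\big)c_j .
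\]
All weights are nonnegative because $\theta^j\geq\theta$, and $c_j$ is nondecreasing in $x$ for $j\geq2$ by \eqref{eq:c}.
\end{proof}

Lowering $x$ may reach the boundary $s=1$ before it reaches $x_0$. We then continue along that boundary.

\begin{lemma}\label{lem:curve}
Along $\theta=-x$, the quantity $V_a$ is nondecreasing for $x\in[x_0,1)$, and $V_p$ is nondecreasing for $x\in(0,1)$.
\end{lemma}
\begin{proof}
Substituting $g(y)=1+2y+\frac{2y^2}{1-y}$ into \eqref{eq:sum} gives
\[
V=h(1)+2h(-x)-3+2\sum_{j\geq1}c_jx^j\cdot\frac{x^j}{1-(-x)^j}.
\]
Both factors of each summand are nonnegative and nondecreasing in $x$. It remains to consider $h(1)+2h(-x)$. For active users this equals $\mu_a$, which is nondecreasing for $x\geq x_0$. For passive users it equals $(1+x)^M+2(1-x^2)^M$, whose derivative is at least $M((1+x)^2-4x)\geq0$.
\end{proof}

Once $x\leq x_0$, the smallest feasible $\theta$ gives the smallest variances.

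\begin{lemma}\label{lem:theta}
For $N\geq C+4$ and fixed $x\leq x_0$, both $V_a$ and $V_p$ are nondecreasing in $\theta\in[-x,1)$.
\end{lemma}
\begin{proof}
By \eqref{eq:sum}, $\partial_\theta V=2\sum_jT_j$ with $T_j:=jc_j\theta^{j-1}/(1-\theta^j)^2$. A term can be negative only if $\theta<0$ and its index is even. So let $\theta=-q$ with $0<q\leq x$, and let $j$ be odd.

By \eqref{eq:c} and $i\binom ni\leq n\binom n{i-1}$, the number $(j+1)c_{j+1}$ is at most $2(N-1)xc_j$ for active users and at most $Mxc_j$ for passive users. Since $N\geq C+4$, both $2(N-1)$ and $M$ are at most $(N-2)^2$. Also $\frac{1+q^j}{1-q^{j+1}}\leq\frac{1+q}{1-q^2}\leq\frac1{1-x}$. Therefore
\[
|T_{j+1}|\leq\Big(\frac{(N-2)x}{1-x}\Big)^2T_j\leq T_j,
\]
where the last step is the condition $x\leq x_0$.
\end{proof}

The last lemma is needed only for $z\geq21$. It discards strategies that almost never transmit.

\begin{lemma}\label{lem:high}
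If $z\geq21$ and $w\geq M^{-z}$, then no strategy with $x<\frac1{5M}$ has smaller $F$ than the strategy $(x,\theta)=(\frac1M,0)$.
\end{lemma}
\begin{proof}
The Appendix derives this from two crude estimates of \eqref{eq:gf}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take any strategy $(x,\theta)$. If $z\geq21$, we may assume $x\geq\frac1{5M}$ by Lemma~\ref{lem:high}. Let $x^*:=\min\{x,x_0\}$. The strategy $(x^*,-x^*)$ has $s=1$ and $\lambda\leq\frac1N$.

First, passing to $(x^*,-x^*)$ increases none of $\mu_a,V_a,\mu_p,V_p$. For $x\leq x_0$ this is Lemma~\ref{lem:theta}, as $\mu$ does not depend on $\theta$. For $x>x_0$, we may assume $\theta\leq0$, since replacing a positive $\theta$ by $0$ lowers every $g(\theta^j)$. By Lemma~\ref{lem:x}, we may then lower $x$ to $\max\{x_0,-\theta\}$. If this value is $x_0$, Lemma~\ref{lem:theta} leads to $(x_0,-x_0)$. Otherwise Lemma~\ref{lem:curve} does.

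Second, neither term of $F$ increases. For the active term this follows from \eqref{eq:sixth} and Lemma~\ref{lem:G}(a). The same argument applies to the passive term if $x^*\geq\frac1{5M}$. In the remaining case $z\leq20$ and $x^*=x$, so $\mu_p$ is unchanged and Lemma~\ref{lem:G}(b) applies.

Finally, $F(r,1)$ attains a minimum on $0\leq r\leq x_0$. It is continuous for $r>0$. As $r\to0$, the passive moment tends to $G_z(1,0)$. The active moment is at least $G_z(1,V_a)$, which tends to infinity by \eqref{eq:lower}, being a polynomial that increases strictly for $V_a\geq\frac16$. Hence $F(r,1)\to F(0,1)$, and the minimum exists.
\end{proof}

\section{A Counterexample for High Moments}
\label{sec:counter}

The proof of Lemma~\ref{lem:G}(b) stops at $z=20$ because $B_{20}=-\frac{174611}{330}<-20$. This section shows that the theorem itself fails at the next moment.

\begin{theorem}\label{thm:counter}
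Let $N\geq C+4$, $z=21$ and $w=0$. Then no strategy with $s=1$ and $\lambda\in[0,\frac1N]$ minimizes $F(r,s)$.
\end{theorem}
\begin{proof}
We drop the subscript $p$, so that $F=G_{21}(\mu,V)$. Put $\delta:=\mu-1$, $b_k:=B_k+k$, and
\begin{align*}
\varepsilon&:=\mu\psi-u=\delta u+\tfrac12\mu Vu^2+\tfrac12\mu V^2u^3+\cdots,\\
U&:=e^\varepsilon+\frac1u\sum_{n\geq2}\frac{(n-1)\varepsilon^n}{n!}=\sum_{n\geq0}U_nu^n.
\end{align*}
The series $U$ is nonnegative, with $U_0=1$, $U_1=\delta+\delta^2/2$, $U_2\geq V/2$, $U_3\geq(V^2+\delta V)/2$ and $U_4\geq V^2/8$. By \eqref{eq:gf} and \eqref{eq:shift},
\[
\mu^2\partial_\mu\Gamma=\frac{\beta(u)}u\big((\mu\psi-1)e^{\mu\psi}+1\big)=e^u\beta(u)U-e^u,
\]
and so
\begin{equation}
\mu^2\partial_\mu G_{21}=-1+\sum_{n=0}^{21}\frac{21!}{(21-n)!}\,b_{21-n}U_n. \label{eq:21}
\end{equation}
Here $b_{21}=21$, $-510<b_{20}<-509$, $b_{19}=19$, $b_{18}=18+\frac{43867}{798}>72$, $b_{17}=17$, and all earlier $b_k$ are positive.

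We claim that $\partial_\mu G_{21}>0$ at every strategy $(x,-x)$ with $0<x\leq x_0$. For $x\geq\frac1{5M}$, this follows from \eqref{eq:sixth} and Lemma~\ref{lem:G}(a). For smaller $x$, \eqref{eq:sum} gives $V\geq g(-x)\delta\geq0.9\,\delta$. Keeping the terms $n\leq4$ in \eqref{eq:21}, we obtain
\begin{align*}
\mu^2\partial_\mu G_{21}&\geq20-10710(\delta+\delta^2/2)+3990V\\
&\quad+287280(V^2+\delta V)+305235V^2\\
&\geq20-7200\,\delta+700000\,\delta^2>0,
\end{align*}
because $7200^2<80\cdot700000$.

Now take $x'$ slightly below $x$. The value of $V$ at $(x',-x')$ is at most its value at $(x,-x)$ by Lemma~\ref{lem:curve}, and $V\to\infty$ as $\theta\to1$. Hence some feasible $(x',\theta')$ has the same $V$ as $(x,-x)$ and a slightly smaller $\mu$. By the claim, it has a smaller $F$.

It remains to exclude $\lambda=0$. At $(\mu,V)=(1,0)$, \eqref{eq:21} gives $\partial_\mu G_{21}=20$, and \eqref{eq:dG} gives $\partial_VG_{21}=\frac{21}2b_{20}<-5000$. For $s=1$ and small $r$, both $\delta$ and $V$ equal $Mr+O(r^2)$. Thus $F(r,1)<F(0,1)$ for small $r>0$.
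\end{proof}

The inequality $\partial_VG_{21}<0$ near $(1,0)$ also contradicts \cite[Lemma~1]{fan23}. The failure comes from evaluating Faulhaber's polynomial at non-integer times. It does not affect the moments $z=1,2$ simulated in \cite{fan23}.

\section{Conclusion}
\label{sec:conclusion}

Writing the temporal variances as finite positive sums reduces the comparison of two-state strategies to three short lemmas. For $N\geq C+4$, they show that becoming idle after each transmission, with $\lambda\leq\frac1N$, minimizes the second-order objective whenever $z\leq20$ or $w\geq(CN)^{-z}$. The bound $20$ cannot be raised. We have not determined which other pairs with $z\geq21$ and $w<(CN)^{-z}$ are counterexamples.

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?,'' in \emph{Proc. IEEE INFOCOM}, pp. 2731--2735, 2012.
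\bibitem{kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 26, no. 6, pp. 2637--2650, 2018.
\bibitem{yavascan} O. T. Yavascan and E. Uysal, ``Analysis of slotted ALOHA with an age threshold,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 39, no. 5, pp. 1456--1470, 2021.
\bibitem{moltafet} M. Moltafet, M. Leinonen, and M. Codreanu, ``Moment generating function of age of information in multisource M/G/1/1 queueing systems,'' \emph{IEEE Trans. Commun.}, vol. 70, no. 10, pp. 6503--6516, 2022.
\bibitem{fan23} S. Fan, Y. Zhong, I.-H. Hou, and C. Kam, ``Minimizing moments of AoI for both active and passive users through second-order analysis,'' in \emph{Proc. IEEE ISIT}, pp. 951--956, 2023. arXiv:2305.05137.
\bibitem{guo} D. Guo, K. Nakhleh, I.-H. Hou, S. Kompella, and C. Kam, ``A theory of second-order wireless network optimization and its application on AoI,'' in \emph{Proc. IEEE INFOCOM}, pp. 999--1008, 2022.
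\bibitem{fan24} S. Fan, Y. Zhong, I.-H. Hou, and C. Kam, ``Optimizing age of information in random access networks: A second-order approach for active/passive users,'' \emph{IEEE Trans. Commun.}, 2024. arXiv:2406.00491.
\bibitem{fanhou} S. Fan and I.-H. Hou, ``Second-order analysis of CSMA protocols for age-of-information minimization,'' arXiv:2410.21473, 2024.
\bibitem{zhu} Y. Zhu, Y. Lin, Y.-H. Lo, K. W. Shum, and Y. Zhang, ``Age of information in random access channels without feedback,'' arXiv:2612.03090, 2026.
\bibitem{kv} C. Kipnis and S. R. S. Varadhan, ``Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions,'' \emph{Commun. Math. Phys.}, vol. 104, pp. 1--19, 1986.
\bibitem{neal} R. M. Neal and J. S. Rosenthal, ``Efficiency of reversible MCMC methods: Elementary derivations and applications to composite methods,'' \emph{J. Appl. Probab.}, vol. 62, pp. 188--208, 2025.
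\bibitem{folks} J. L. Folks and R. S. Chhikara, ``The inverse Gaussian distribution and its statistical application---a review,'' \emph{J. Roy. Statist. Soc. B}, vol. 40, no. 3, pp. 263--275, 1978.
\end{thebibliography}

\appendix[Proof of Lemma~\ref{lem:high}]

We switch from a strategy with $x<\frac1{5M}$ to $(\frac1M,0)$, and compare the gain of active users with the loss of passive users. After the switch, $V=\mu-1$ by \eqref{eq:sum}.

First, consider active users. Before the switch, $\mu_a>1/x>5M$, and $V_a>4.5M$ by \eqref{eq:lower}. After it, $\frac16<V_a<\mu_a=M(1+\frac1M)^N<3M$. For $V\geq\frac16$, the series $Pe^{\mu\psi}$ in \eqref{eq:dG} is nonnegative with constant term $1$, so
\[
\partial_VG_z\geq\frac{z!}2\binom{2z-2}{z-1}\Big(\frac V2\Big)^{z-1}\geq\frac{z!}{4z}(2V)^{z-1}.
\]
Integrating over $4M\leq V\leq4.5M$ and using Lemma~\ref{lem:G}(a), we find that the active moment drops by at least $z!\,(8M)^z/(64z)$.

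Next, consider passive users. Let $1\leq\mu\leq3$ and $0\leq V\leq2$. Since $|B_k|/k!\leq1$, the coefficients of $\Gamma$ are bounded in absolute value by those of the nonnegative series $\frac{e^{\mu\psi}-1}{\mu u(1-u)}$ taken at $(\mu,V)=(3,2)$. At $u=\frac14$ this series sums to $\frac{16}9(e^{3/2}-1)<7$. Hence $|G_z(\mu,V)|\leq7\cdot4^zz!$. By Lemma~\ref{lem:G}(a), the lower bound $G_z\geq-7\cdot4^zz!$ also holds for $V>2$. Both strategies have $\mu_p<3$, and the new one has $V_p<2$. So the passive moment rises by at most $14\cdot4^zz!$.

Since $w\geq M^{-z}$, the objective drops by at least
\[
4^zz!\Big(\frac{2^z}{64z}-14\Big),
\]
which is positive for $z\geq21$. \hfill$\Box$

\end{document}
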